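\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,geometry,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HML}{\hat H^{\mathrm{ML}}}
\newcommand{\HOR}{\hat H^{\mathrm{OR}}}
\newcommand{\HHT}{\hat H^{\mathrm{HT}}}

\title{Limits of Estimating the Shannon Entropy with a Pitman--Yor Model Tuned by Cross Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashino and Tsukuda estimate the Shannon entropy of a population by the entropy of a Pitman--Yor predictive distribution, whose hyperparameters minimize an estimated bound on the cross entropy.
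They proved consistency for a fixed finite population, and left open the convergence rate and the improvement of the selection rule.
This study determines how much can be gained by minimizing the cross entropy more accurately.
We consider the worst-case root mean squared error over populations with at most $K$ species, as $K$ and the sample size $N$ tend to infinity.
For their estimator, this error vanishes if and only if $N/K^2\to\infty$.
If the true cross entropy is minimized exactly, with knowledge of the population, the error vanishes if and only if $N/(K\log K)\to\infty$; for $N\sim tK\log K$ it converges to $a_*/t$, with an explicit constant $a_*\approx0.288$.
Hence even the ideal form of the method needs more observations than the plug-in estimator.
For a fixed infinite population, we show that their estimator is consistent if the ranked probabilities satisfy $p_k=o(k^{-2}\log k)$, and that $o$ cannot be replaced by $O$.
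Finally, we characterize its consistency for regularly varying probabilities with finite entropy.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Shannon entropy summarizes the diversity of a population in one number, and the main obstacle to estimating it is that rare species are missing from the sample.
A natural response is to construct a predictive distribution that reserves some probability for these species, and to report its entropy.
Hashino and Tsukuda~\cite{HT} do so with the Pitman--Yor process~\cite{PY}, which Archer et al.~\cite{Archer} had used for Bayesian entropy estimation.
The distinctive step in \cite{HT} is that the two hyperparameters are selected so as to make the cross entropy with the population small.
We study the limits of this principle.

The following notation is used.
For a probability vector $\bm p=(p_1,p_2,\ldots)$, let $H(\bm p)=-\sum_ip_i\log p_i$, and let $\mathcal P_K$ be the set of probability vectors with at most $K$ positive components.
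In an independent and identically distributed sample of size $N\ge3$, let $n_i$ be the count of species $i$, let $T$ be the number of observed species, and let $m$ be the number of singletons.
The plug-in estimator is $\HML=-\sum_i(n_i/N)\log(n_i/N)$.
An estimator $\hat H$ is assessed by
\[
R_{K,N}(\hat H)=\sup_{\bm p\in\mathcal P_K}\left(\E\big[(\hat H-H(\bm p))^2\big]\right)^{1/2},
\]
and is called uniformly consistent along a sequence $K,N\to\infty$ if $R_{K,N}(\hat H)\to0$.
We write $x\gg y$ for $x/y\to\infty$, $x\asymp y$ if $x/y$ is bounded away from $0$ and $\infty$, and $x^+=\max\{x,0\}$.

Uniformly consistent estimators exist exactly when $N\gg K/\log K$ \cite{VV,Jiao15,WY}, whereas $\HML$ is uniformly consistent exactly when $N\gg K$ \cite{Jiao17}.
Jiao et al.~\cite{JHFW} showed a similar logarithmic gap between estimating the entropy and predicting well under logarithmic loss.
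The closest earlier lower bound is that of Jiao et al.~\cite{Jiao17} for the entropy of a Dirichlet predictive distribution with a deterministic pseudo-count: $N\gg K$ is necessary, and it is sufficient when the pseudo-count is bounded.
That bound does not cover hyperparameters that depend on the sample or on the population.
The observation that a model with small cross entropy can have a miscalibrated entropy is due to Braverman et al.~\cite{Braverman} in language modeling; see also Cao et al.~\cite{Cao}.
For the estimator of \cite{HT}, the only theoretical guarantee we know of is its consistency for a fixed finite population; the subsequent paper \cite{HT2} concerns the bias of $\HML$.

The simulations in \cite{HT} show a loss of accuracy at moderate sample sizes.
It is attributed there to the upper bound that stands in for the cross entropy, and its removal is posed as a problem.
We show that the upper bound is indeed costly, but that removing it does not bring the method back to the level of $\HML$.
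As $K,N\to\infty$, the conditions are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Choice of hyperparameters & Uniformly consistent & \\
\hline
minimizing the estimated bound of \cite{HT} & iff $N\gg K^2$ & Theorem~\ref{thm:HT}\\
minimizing the true cross entropy & iff $N\gg K\log K$ & Theorem~\ref{thm:oracle}\\
fixed in advance & if $N\gg K$ & Proposition~\ref{prop:free}\\
matched to a minimax estimator & iff $N\gg K/\log K$ & Proposition~\ref{prop:free}\\
\hline
\end{tabular}
\end{center}
The second line is our main result; the last two are simple observations included for comparison.
When $K/N\to0$ and $\log N\sim\log K$, we obtain the worst-case error in the second line with its exact constant.
The lower bound also holds for every rule that minimizes the Kullback--Leibler divergence up to a factor $1+o(1)$ (Theorem~\ref{thm:lower}).

Section~\ref{sec:PY} compares the entropy of the predictive distribution with $\HML$.
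Section~\ref{sec:oracle} treats selection by the exact cross entropy, and Section~\ref{sec:HT} treats the data-driven rule of \cite{HT}.
Section~\ref{sec:infinite} examines how far the consistency of that rule extends to infinite populations, and Section~\ref{sec:conclusion} concludes.
The letter $C$ denotes a constant that may change from line to line.
It may depend on any fixed hyperparameters and, in Section~\ref{sec:infinite}, on the fixed population.

\section{Entropy of the Pitman--Yor predictive distribution}\label{sec:PY}

\subsection{The model}
Let $\Theta=\{(d,\alpha)\mid 0\le d<1,\ \alpha\ge-d\}$.
The boundary $\alpha=-d$ is included so that minima are attained.
For $(d,\alpha)\in\Theta$, put
\[
M=N+\alpha,\qquad \theta=\alpha+Td,\qquad v=\frac{\alpha^+}{M},\qquad w=\frac{\theta}{M}.
\]
Note that $v\le w\le v+2T/N$.

\begin{dfn}[{\cite[Section 3.1]{HT}}]
The predictive distribution $\bm q_{d,\alpha}$ gives probability $(n_i-d)/M$ to each observed species $i$, and probability
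\[
\frac{1-d}{M}\prod_{j=0}^{k-1}\frac{\theta+jd}{\theta+jd+1}
\]
to the $k$-th unobserved species, $k=1,2,\ldots$.
\end{dfn}

The unobserved species receive total mass $w$.
If $\theta>0$, their probabilities are $w\pi_k$, where $\bm\pi=(\pi_1,\pi_2,\ldots)$ is the marginal Pitman--Yor distribution with parameters $(d,\theta)$.

\subsection{Comparison with the plug-in estimator}
Let $A=N^{-1}\sum_in_i\log n_i=\log N-\HML$, so that $0\le A\le\log N$.

\begin{prop}\label{prop:compare}
Let $(d,\alpha)\in\Theta$. If $\alpha\ge0$, then
\begin{equation}\label{eq:low}
H(\bm q_{d,\alpha})-\HML\ge vA+\frac{w}{1-d}.
\end{equation}
If $\alpha\le N$, then, with an absolute constant $C$,
\begin{equation}\label{eq:up}
|H(\bm q_{d,\alpha})-\HML|\le v\log N+C\left\{\frac{w}{1-d}+\frac TN\log\frac{eN}{T}\right\}.
\end{equation}
\end{prop}

\begin{proof}
Let $g(d)=(1-d)^{-1}-\log(1-d)$, which lies between $1/(1-d)$ and $2/(1-d)$, and let
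\[
B=\sum_{n_i\ge1}\{n_i\log n_i-(n_i-d)\log(n_i-d)\}
=\sum_{n_i\ge1}\left\{d\log n_i+(n_i-d)\log\frac{n_i}{n_i-d}\right\}.
\]
Each summand lies in $[0,1+\log n_i]$, so $0\le B\le T\log(eN/T)$ by Jensen's inequality.
From the definition,
\[
H(\bm q_{d,\alpha})=\log M-\frac{NA-B}{M}+w\{H(\bm\pi)-\log\theta\},
\]
where the last term is absent if $\theta=0$.
By Lemma~\ref{lem:waring} below,
\begin{equation}\label{eq:identity}
H(\bm q_{d,\alpha})-\HML=\log\frac MN+\frac{\alpha}{M}A+\frac BM+wg(d)+\epsilon,\qquad 0\le\epsilon\le\frac1M .
\end{equation}
For $\alpha\ge0$ all terms are nonnegative, which gives \eqref{eq:low}.
For $0\le\alpha\le N$ we have $\log(M/N)\le2v\le2w$, which gives \eqref{eq:up}.
For $\alpha<0$, the sum of the first two terms has absolute value at most $(1+\log N)/(N-1)\le2(T/N)\log(eN/T)$, because $x\log(eN/x)$ increases on $[1,N]$.
Hence \eqref{eq:up} holds in this case as well.
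\end{proof}

\begin{lem}\label{lem:waring}
If $\theta>0$, then $\log\theta\le H(\bm\pi)-g(d)\le\log(\theta+1)$.
\end{lem}

\begin{proof}
Put $x_j=\theta+jd$ and $S_j=\sum_{k>j}\pi_k$.
We have $S_0=1$, $\pi_1=(1-d)/(x_0+1)$ and $\pi_{j+1}(x_j+1)=\pi_jx_j$ for $j\ge1$.
Induction gives $(1-d)S_j=\pi_{j+1}(x_j+1)$ for $j\ge0$, and hence $(1-d)S_j=\pi_jx_j$ for $j\ge1$.
Interchanging the order of summation,
\[
H(\bm\pi)=\log\frac{\theta}{1-d}+\sum_{j\ge0}S_j\log\left(1+\frac1{x_j}\right).
\]
The lower bound follows from $\log(1+1/x_j)\ge1/(x_j+1)$.
For the upper bound, keep the term $j=0$ and use $\log(1+1/x_j)\le1/x_j$ for $j\ge1$.
\end{proof}

\begin{rem}
The term $vA$ drives the main result.
A positive $\alpha$ shrinks all observed species in proportion.
If one species is dominant, it loses mass about $\alpha/N$, and this mass is spread over atoms of size at most $1/N$.
The shrinkage adds about $\alpha/N$ to the cross entropy, but about $(\alpha/N)\log N$ to the entropy.
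\end{rem}

\subsection{Known results}
We use three published results.
First, by Jiao et al.~\cite[Theorem 3]{Jiao17},
\begin{equation}\label{eq:ML}
R_{K,N}(\HML)^2\le\frac{K^2}{N^2}+\frac{2(\log K+3)^2}{N}.
\end{equation}
Second, by Antos and Kontoyiannis~\cite{AK}, $\Var(\HML)\le(\log N)^2/N$, and $\HML$ is consistent for every fixed population with finite entropy.
Third, multinomial counts are negatively associated \cite{JP}.
Therefore, if the functions $h_i$ are all nondecreasing or all nonincreasing, then
\begin{equation}\label{eq:NA}
\Var\Big(\sum_ih_i(n_i)\Big)\le\sum_i\E[h_i(n_i)^2].
\end{equation}
Applying this to $T$ and to $T-m=\sum_iI\{n_i\ge2\}$ gives
\begin{equation}\label{eq:var}
\Var(T)\le\E[T],\qquad \Var(m)\le4\E[T].
\end{equation}

\section{Parameter selection by the exact cross entropy}\label{sec:oracle}

\subsection{The oracle estimator}
Let $\bm p\in\mathcal P_K$; sums over $i$ run over its support.
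Put $\lambda_i=Np_i$ and $\bar n_i=\max\{n_i,1\}$.
Let $U$ be the number of unobserved species.
We rank them so that $\lambda_{(1)}\ge\cdots\ge\lambda_{(U)}$.
This ranking minimizes the cross entropy, and it is the one used in the proof of \cite[Proposition 3.2]{HT}.
With $W_j=\sum_{k>j}\lambda_{(k)}$, the cross entropy $L(d,\alpha)=H(\bm p)+D_{KL}(\bm p\|\bm q_{d,\alpha})$ satisfies
\begin{equation}\label{eq:L}
NL(d,\alpha)=N\log M-\sum_i\lambda_i\log(\bar n_i-d)+\sum_{j=0}^{U-1}W_j\log\left(1+\frac1{\theta+jd}\right).
\end{equation}
If $U\ge1$, then $L$ diverges as $d\to1$, $\alpha\to\infty$ or $\theta\to0$, so it has a minimizer on $\Theta$, and we take any one.
If $U=0$, then $L$ increases in $\alpha$ and $L(d,-d)$ is nondecreasing in $d$, so $(0,0)$ is a minimizer, and we take it.
We call the chosen pair the oracle pair, and denote the corresponding value of $H(\bm q_{d,\alpha})$ by $\HOR$.

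Define
\[
\varphi(\lambda)=\sum_{j=2}^\infty\frac{\lambda^j}{j!\,(j-1)},\qquad a(\lambda)=\sqrt{\lambda/2}\;e^{-\lambda}.
\]
Let $\lambda_*$ be the positive solution of $\varphi(\lambda)=1/3$, and let $a_*=a(\lambda_*)$.
Since $\varphi(0.76)<0.332$ and $\varphi(0.77)>0.339$, we have $0.76<\lambda_*<0.77$ and $a_*>1/4$.
Numerically, $\lambda_*\approx0.763$ and $a_*\approx0.288$.

\begin{thm}\label{thm:oracle}
Let $K,N\to\infty$.
\begin{enumerate}
\item[(i)] If $K/N\to0$ and $\log N\sim\log K$, then
\[
R_{K,N}(\HOR)\sim a_*\frac{K\log N}{N}.
\]
In particular, $R_{K,N}(\HOR)\to a_*/t$ if $N\sim tK\log K$ with $t\in(0,\infty)$.
\item[(ii)] $\HOR$ is uniformly consistent if and only if $N\gg K\log K$. If $N=o(K\log K)$, then $R_{K,N}(\HOR)\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that $K/N\to0$, and take any sequence of populations $\bm p\in\mathcal P_K$.
By \eqref{eq:up} and Lemma~\ref{lem:foc} below,
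\[
|\HOR-\HML|\le v(\log N+C)+C\frac KN\log\frac{eN}{K}.
\]
Proposition~\ref{prop:alpha} gives $Nv/K\le\alpha^+/K\le a_*+o_p(1)$.
Lemmas~\ref{lem:LLN} and~\ref{lem:foc} give $\E[(Nv/K)^4]\le\E[W_0^2]/(4K^2)\le C$.
By uniform integrability, $\limsup\E[(Nv/K)^2]\le a_*^2$.
Since the populations were arbitrary, \eqref{eq:ML} yields
\begin{equation}\label{eq:Rup}
R_{K,N}(\HOR)\le(a_*+o(1))\frac{K\log N}{N}+C\left\{\frac KN\log\frac{eN}K+\frac{\log K}{\sqrt N}\right\}.
\end{equation}
On the other hand, Theorem~\ref{thm:lower} below gives
\begin{equation}\label{eq:Rlow}
R_{K,N}(\HOR)\ge(a_*-o(1))\frac{K\log N}{N}.
\end{equation}
If $\log N\sim\log K$, the terms in braces are $o(K\log N/N)$, and (i) follows.

If $N\gg K\log K$, the right-hand side of \eqref{eq:Rup} tends to zero.
For arbitrary $K,N\to\infty$, we apply \eqref{eq:Rlow} with $K'=\min\{K,\lfloor N/\sqrt{\log N}\rfloor\}$ in place of $K$.
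As $\mathcal P_{K'}\subset\mathcal P_K$,
\[
R_{K,N}(\HOR)\ge(a_*-o(1))\min\left\{\frac{K\log K}{N},\sqrt{\log N}\right\},
\]
which proves the rest of (ii).
\end{proof}

Both bounds use a law of large numbers that holds for every sequence of populations.
Let $V_1=\sum_i\lambda_i/\bar n_i$ and $V_2=\sum_i\lambda_i/\bar n_i^2$.

\begin{lem}\label{lem:LLN}
Let $K,N\to\infty$, and let $\bm p\in\mathcal P_K$ vary arbitrarily. Then $\E[W_0^2]\le CK^2$ and
\begin{gather*}
U=\sum_ie^{-\lambda_i}+o_p(K),\qquad W_0=\sum_i\lambda_ie^{-\lambda_i}+o_p(K),\qquad
V_1-T=\sum_ie^{-\lambda_i}\varphi(\lambda_i)+o_p(K),\\
W_0\le T+o_p(K),\qquad V_2\le2T+o_p(K).
\end{gather*}
\end{lem}

\begin{proof}
The summands of $U,W_0,V_1,V_2$ are the functions $I\{n=0\}$, $\lambda I\{n=0\}$, $\lambda/\bar n$, $\lambda/\bar n^2$, evaluated at $(\lambda_i,n_i)$.
They are nonincreasing in $n$ and bounded by $1+\lambda/\bar n$.
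Whether $n$ is $\mathrm{Bin}(N,\lambda/N)$ or Poisson with mean $\lambda$,
\[
\E[(\lambda/\bar n)^2]\le6\lambda^2\,\E\left[\frac1{(n+1)(n+2)}\right]\le6 .
\]
Hence $\E[W_0^2]\le CK^2$, and by \eqref{eq:NA} each of the four sums has variance $O(K)$.

The binomial and Poisson means of each function differ by $o(1)$, uniformly in $\lambda\in(0,N]$.
It suffices to check this along sequences on which $\lambda$ converges in $[0,\infty]$.
If the limit is finite, the functions are bounded and the total variation distance between the two laws tends to zero.
If it is infinite, then $n/\lambda\to1$ in probability under both laws.
The four functions then converge in probability to $0,0,1,0$, and so do their means, by the second moment bound.

It remains to compute Poisson means.
Let $P_j=e^{-\lambda}\lambda^j/j!$.
Since $\lambda P_j=(j+1)P_{j+1}$,
\[
\E\left[\frac\lambda{\bar n}\right]=P_1+\sum_{j\ge2}\frac{jP_j}{j-1}=1-P_0+e^{-\lambda}\varphi(\lambda),\qquad
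\E\left[\frac\lambda{\bar n^2}\right]=P_1+\sum_{j\ge2}\frac{jP_j}{(j-1)^2}\le2(1-P_0).
\]
Also $\lambda P_0\le1-P_0$.
The claims follow because $T=\sum_i(1-I\{n_i=0\})$.
\end{proof}

\subsection{Lower bound}
For fixed $\lambda\in(\lambda_*,1)$, consider the population with one common species and $K-1$ rare ones,
\begin{equation}\label{eq:pop}
p_1=1-\frac{(K-1)\lambda}{N},\qquad p_2=\cdots=p_K=\frac\lambda N .
\end{equation}
Let $K\to\infty$ and $K/N\to0$.
Then $N-n_1=\lambda K+o_p(K)$ and $\sum_{i\ge2}n_i\log n_i\le\sum_{i\ge2}n_i^2=O_p(K)$.
Moreover, $NH(\bm p)\sim\lambda K\log N$ and $N\HML\ge\sum_{i\ge2}n_i\log(N/n_i)$.
Together with $A\ge(n_1/N)\log n_1$, these relations give
\begin{equation}\label{eq:popML}
A=(1-o_p(1))\log N,\qquad \HML-H(\bm p)\ge-o_p\left(\frac{K\log N}{N}\right).
\end{equation}

\begin{thm}\label{thm:lower}
For every $a_0\in(0,a_*)$ there exist $\lambda\in(\lambda_*,1)$ and $\eta>0$ with the following property.
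Let $K\to\infty$ and $K/N\to0$, and let $\bm p$ be given by \eqref{eq:pop}.
Then, with probability tending to one, every $(d,\alpha)\in\Theta$ such that
\begin{equation}\label{eq:near}
D_{KL}(\bm p\|\bm q_{d,\alpha})\le(1+\eta)\min_{(d',\alpha')\in\Theta}D_{KL}(\bm p\|\bm q_{d',\alpha'})
\end{equation}
satisfies $H(\bm q_{d,\alpha})-H(\bm p)\ge a_0K\log N/N$.
\end{thm}

\begin{proof}
Choose $\lambda\in(\lambda_*,1)$ and $\delta>0$ with $a(\lambda)>a_0+4\delta$.
Put $z_0=U\sqrt{\lambda/2}$ and $\kappa=e^{-\lambda}\{\varphi(\lambda)-1/3\}/2>0$.
By Lemma~\ref{lem:LLN}, with probability tending to one, species $1$ is observed and
\[
z_0\ge(a_0+4\delta)K,\qquad V_1-T-U/3\ge\kappa K .
\]
We work on this event, on which $W_j=\lambda(U-j)$.
Let $\Lambda(d,\alpha)=NL(d,\alpha)-N\log N+\sum_i\lambda_i\log\bar n_i$.
By \eqref{eq:L},
\[
\Lambda(d,\alpha)=N\log\left(1+\frac\alpha N\right)-\sum_i\lambda_i\log\left(1-\frac d{\bar n_i}\right)
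+\lambda\sum_{j=0}^{U-1}(U-j)\log\left(1+\frac1{\theta+jd}\right).
\]
In particular, $\Lambda(0,z_0)\le z_0+\lambda U(U+1)/(2z_0)\le2z_0+1$.

We first show that small values of $\alpha$ are inefficient, whatever the value of $d$.
Suppose that $\alpha\le(a_0+\delta)K$, and put $z=\theta+dU/3+1$.
The first term of $\Lambda$ is at least $\alpha-K^2/N$, and the second is at least $dV_1$.
The weights $U-j$ sum to $U(U+1)/2$, and the weighted mean of $j$ is $(U-1)/3$.
By $\log(1+1/x)\ge1/(x+1)$ and Jensen's inequality, the third term is at least $z_0^2/z$.
Since $\alpha=z-1-d(T+U/3)$, we obtain
\begin{equation}\label{eq:regret}
\Lambda(d,\alpha)-\Lambda(0,z_0)\ge\frac{(z-z_0)^2}{z}+\kappa Kd-2-\frac{K^2}{N}.
\end{equation}
If $d\ge\delta$, the second term is at least $\kappa\delta K$.
If $d<\delta$, then $z\le(a_0+3\delta)K\le K$ for large $K$, and the first term is at least $\delta^2K$.
Thus, with $c=\min\{\kappa\delta,\delta^2\}/2$, eventually
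\begin{equation}\label{eq:gap}
L(d,\alpha)-\min_\Theta L\ge cK/N\qquad\text{whenever }\alpha\le(a_0+\delta)K.
\end{equation}

Next, we bound the minimal divergence. We have
\[
ND_{KL}(\bm p\|\bm q_{0,z_0})=\Lambda(0,z_0)+\sum_i\lambda_i\log\frac{\lambda_i}{\bar n_i}.
\]
The summands with $i\ge2$ are negative, and the first is at most $N\log(N/n_1)=\lambda K+o_p(K)$.
Since $2a(\lambda)+\lambda<2$, the minimum in \eqref{eq:near} is at most $2K/N$ with probability tending to one.
Take $\eta=c/3$.
Then \eqref{eq:near} and \eqref{eq:gap} force $\alpha>(a_0+\delta)K$, so that $v\ge(a_0+\delta)K/(N+K)$.
The conclusion follows from \eqref{eq:low} and \eqref{eq:popML}.
\end{proof}

\begin{rem}
The conclusion holds for all hyperparameters simultaneously, so it does not matter how they are computed.
In particular, \eqref{eq:Rlow} holds for any rule whose divergence is $1+o_p(1)$ times the minimum on the populations \eqref{eq:pop}.
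\end{rem}

\subsection{Upper bound}
We now show that no population makes the oracle choose $\alpha$ asymptotically larger than $a_*K$.
The first lemma reduces the whole profile of the unobserved probabilities to two numbers, $W_0$ and $y$.

\begin{lem}\label{lem:foc}
Let $K\le N$. The oracle pair satisfies
\[
\alpha\le N,\qquad (Nv)^2\le\frac{KW_0}{2},\qquad \frac w{1-d}\le C\left(v+\frac KN\right).
\]
If $\alpha>0$, then, with $s=N/M$, there is $y\in[1,U]$ such that
\begin{equation}\label{eq:y}
s\,\theta(\theta+1)=\frac{W_0(y+1)}2,\qquad s\left(T+\frac{y-1}3\right)\le\sum_i\frac{\lambda_i}{\bar n_i-d}.
\end{equation}
\end{lem}

\begin{proof}
The case $U=0$ is trivial, so let $U\ge1$.
Put $\rho_j=W_j/\{(\theta+jd)(\theta+jd+1)\}$ for $j\ge0$.

If $d<1/2$, then $w/(1-d)\le2w$.
If $d\ge1/2$, the derivative of \eqref{eq:L} in $d$, with $\alpha+d$ held fixed, vanishes:
\[
\sum_i\frac{\lambda_i}{\bar n_i-d}-\frac NM=\sum_j(T-1+j)\rho_j .
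\]
As $n_i-d\le M$, the left-hand side is at least $W_0\{(1-d)^{-1}-M^{-1}\}$.
As $(T-1+j)d\le\theta+jd$, the right-hand side is at most $2W_0U/\theta$.
Hence $w/(1-d)\le w+2K/M$.
In both cases the third claim follows from $w\le v+2K/N$.

The first two claims are trivial unless $\alpha>0$, which we now assume.
The partial derivative of \eqref{eq:L} in $\alpha$ vanishes and that in $d$ is nonnegative, so
\begin{equation}\label{eq:foc}
\sum_j\rho_j=s,\qquad sT+\sum_jj\rho_j\le\sum_i\frac{\lambda_i}{\bar n_i-d}.
\end{equation}
The sequence $W_j$ is convex because the $\lambda_{(k)}$ are ranked.
Thus $\rho_j$ is a product of nonnegative, nonincreasing, convex sequences, and has the same three properties.
It vanishes for $j\ge U$.
We use the standard representation of such a sequence as a mixture of triangular ones (see, for example, \cite{Durot}):
\[
\rho_j=\sum_{k=1}^Uc_k(k-j)^+,\qquad c_k=\rho_{k-1}-2\rho_k+\rho_{k+1}\ge0 .
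\]
The numbers $\omega_k=kc_k/\rho_0$ sum to one. Let $y=\sum_kk\omega_k$. Then
\[
s=\sum_j\rho_j=\rho_0\frac{y+1}2,\qquad
\sum_jj\rho_j=\rho_0\sum_k\omega_k\frac{k^2-1}6\ge\rho_0\frac{y^2-1}{6}=s\,\frac{y-1}3 .
\]
With \eqref{eq:foc}, this proves \eqref{eq:y}.
Since $y+1\le K$, we get $(Nv)^2=(s\alpha)^2\le s\theta^2\le KW_0/2$.
Finally, $KW_0\le N^2$ gives $\theta^2\le N(N+\theta)/2$, and so $\alpha\le\theta\le N$.
\end{proof}

\begin{prop}\label{prop:alpha}
Let $K\to\infty$ and $K/N\to0$, and let $\bm p\in\mathcal P_K$ vary arbitrarily.
Then the oracle pair satisfies $\alpha^+\le a_*K+o_p(K)$.
\end{prop}

\begin{proof}
It suffices to work on the event $\alpha>0$.
By Lemma~\ref{lem:foc}, $s\ge1/2$ and $\theta^2\le KW_0$.
Thus $\theta=O_p(K)$ and $s=1-o_p(1)$, and \eqref{eq:y} gives
\begin{equation}\label{eq:y2}
\theta\le\sqrt{W_0y/2}+o_p(K),\qquad \frac y3\le\sum_i\frac{\lambda_i}{\bar n_i-d}-T+o_p(K).
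\end{equation}

If $d>1/2$, then $\sqrt{W_0y/2}\le W_0/2+y/4$ and Lemma~\ref{lem:LLN} give
\[
\alpha=\theta-Td\le\frac{W_0-T}2+\frac y4+o_p(K)\le\frac K4+o_p(K).
\]
This suffices because $a_*>1/4$.

For $d\le1/2$, we combine the two inequalities in \eqref{eq:y2} by means of a multiplier. Put
\[
\sigma=\sqrt{\lambda_*/2},\qquad \gamma=\frac{\sigma}{\varphi'(\lambda_*)}\left(1-\frac1{2\lambda_*}\right).
\]
From $0.76<\lambda_*<0.77$ and $\varphi'(\lambda_*)\ge\lambda_*+\lambda_*^2/4>0.9$, we have $0<\gamma<0.621\times0.351/0.9<1/4$.
In particular, $\gamma<a_*$ and $\sigma/2-\gamma/3>0$.
The function $a_*e^\lambda-\gamma\varphi(\lambda)$ has positive Taylor coefficients, so it is convex on $[0,\infty)$.
At $\lambda_*$, its value is $\sigma-\gamma/3$ and its slope is $\sigma/(2\lambda_*)$.
It lies above its tangent there, that is,
\begin{equation}\label{eq:dual}
e^{-\lambda}\left\{\frac\sigma2-\frac\gamma3+\frac{\sigma\lambda}{2\lambda_*}+\gamma\varphi(\lambda)\right\}\le a_*\qquad(\lambda\ge0).
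\end{equation}
For $d\le1/2$ and $n\ge1$, we have $1/(n-d)\le1/n+2d/n^2$.
Hence \eqref{eq:y2} and Lemma~\ref{lem:LLN} give $y/3\le V_1-T+4Td+o_p(K)$.
Using $\sqrt{W_0y/2}\le\sigma y/2+\sigma W_0/(2\lambda_*)$, then $y\le U$ and $4\gamma<1$, and then Lemma~\ref{lem:LLN}, we obtain
\begin{align*}
\alpha
&\le\left(\frac\sigma2-\frac\gamma3\right)y+\frac{\sigma W_0}{2\lambda_*}+\frac{\gamma y}{3}-Td+o_p(K)\\
&\le\left(\frac\sigma2-\frac\gamma3\right)U+\frac{\sigma W_0}{2\lambda_*}+\gamma(V_1-T)+o_p(K)\\
&=\sum_ie^{-\lambda_i}\left\{\frac\sigma2-\frac\gamma3+\frac{\sigma\lambda_i}{2\lambda_*}+\gamma\varphi(\lambda_i)\right\}+o_p(K).
\end{align*}
By \eqref{eq:dual}, the last sum is at most $a_*K$.
\end{proof}

\subsection{Selection without the cross entropy}
The threshold $K\log K$ belongs to the selection criterion rather than to the model, as the next proposition shows.

\begin{prop}\label{prop:free}
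For fixed $(d,\alpha)\in\Theta$, the estimator $H(\bm q_{d,\alpha})$ is uniformly consistent if $N\gg K$.
Moreover, for every estimator $\tilde H$ there is a data-driven $\tilde\alpha\ge0$ such that
\[
R_{K,N}\big(H(\bm q_{0,\tilde\alpha})\big)\le R_{K,N}(\tilde H)+\frac{\log N}{\sqrt N}.
\]
\end{prop}

\begin{proof}
The first claim follows from \eqref{eq:up} and \eqref{eq:ML}.
For the second, $\alpha\mapsto H(\bm q_{0,\alpha})$ is continuous on $[0,\infty)$ because the tail is geometric.
It equals $\HML$ at $0$, and it diverges by \eqref{eq:identity}.
Choose $\tilde\alpha$ so that it equals $\max\{\tilde H,\HML\}$.
The error is then at most $|\tilde H-H(\bm p)|+(\HML-H(\bm p))^+$.
Since $\E[\HML]\le H(\bm p)$, the second moment of the last term is at most $\Var(\HML)\le(\log N)^2/N$.
\end{proof}

Taking for $\tilde H$ a minimax estimator of \cite{Jiao15,WY} gives the last line of the table in Section~\ref{sec:intro}.

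\section{The data-driven estimator}\label{sec:HT}
Hashino and Tsukuda~\cite[Section 4]{HT} set $\hat C_0=m/N$, $\hat C_1=(1-\hat C_0)m/N$ and $\hat K=N/(1-\hat C_0)$.
They replace $L$ by
\begin{equation}\label{eq:f}
\hat f(d,\alpha)=\log M-\hat C_{01}\log(1-d)+\hat F\log\left(1+\frac1\theta\right),
\end{equation}
where $\hat C_{01}=\hat C_0+\hat C_1$ and $\hat F=\hat C_0(\hat K-T+1)/2$.
For $0<m<N$, let $(\hat d,\hat\alpha)$ be any minimizer of $\hat f$ on $\Theta$.
For $m=0$, they prescribe a fixed pair $(d_0,\alpha_0)$.
The choice for $m=N$, where $\hat K$ is undefined, does not affect our results.
Let $\HHT=H(\bm q_{\hat d,\hat\alpha})$, as in \cite[Section 6]{HT}.

\begin{thm}\label{thm:HT}
Let $K,N\to\infty$. Then $\HHT$ is uniformly consistent if and only if $N\gg K^2$.
Moreover, if $K/N\to0$, then
\begin{equation}\label{eq:HTrate}
R_{K,N}(\HHT)\asymp\min\left\{1,\frac K{\sqrt N}\right\}+\sqrt{\frac KN}\,\log N .
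\end{equation}
\end{thm}

\begin{proof}
The upper bound in \eqref{eq:HTrate} follows from Lemma~\ref{lem:HT}(i) below, $T\le K$ and \eqref{eq:ML}.
It tends to zero if $N\gg K^2$.

Let $J=\min\{K,\lfloor\sqrt N/2\rfloor\}$.
Take a population with one species of probability $1/N$ and $J-1$ other species of equal probability.
Each of the latter has expected count at least $\sqrt N$, so all of them are observed at least twice with probability tending to one.
Therefore, $m=1$ and $T=J$ with probability tending to $1/e$.
On this event, Lemma~\ref{lem:HT}(ii) gives $\HHT-\HML\ge(1-o(1))J/\sqrt{8N}$.
Since $R_{J,N}(\HML)=o(J/\sqrt N)$ by \eqref{eq:ML},
\begin{equation}\label{eq:K2}
R_{K,N}(\HHT)\ge(1-o(1))\frac{J}{\sqrt{8eN}} .
\end{equation}
This argument uses only $K,N\to\infty$.
It proves that $N\gg K^2$ is necessary, and it gives the first term in \eqref{eq:HTrate}.

For the second term, take the population \eqref{eq:pop} with $\lambda=4/5$.
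By \eqref{eq:var}, $m=\lambda e^{-\lambda}K+o_p(K)$, so $mN\ge4T^2$ with probability tending to one.
By Lemma~\ref{lem:HT}(ii) and \eqref{eq:popML}, the error is then at least a constant multiple of $\sqrt{K/N}\log N$ with probability tending to one.
\end{proof}

\begin{lem}\label{lem:HT}
The following bounds are deterministic.
\begin{enumerate}
\item[(i)] If $T\le N/2$ and $N\ge\alpha_0$, then
\[
|\HHT-\HML|\le C\sqrt{\frac TN}\,\log N+C\min\left\{1,\frac T{\sqrt{mN}}\right\},
\]
where the last term is omitted when $m=0$.
\item[(ii)] Along any sequence of samples with $T/N\to0$ and $mN\ge4T^2$, eventually $\hat\alpha>0$, $1-\hat d\le3m/T$, and
\[
\HHT-\HML\ge\frac A{10}\sqrt{\frac mN}+(1-o(1))\frac T{\sqrt{8mN}} .
\]
\end{enumerate}
\end{lem}

\begin{proof}
For $m=0$, claim (i) follows from \eqref{eq:up}.
Let $1\le m\le T\le N/2$, and write $(d,\alpha)$ for $(\hat d,\hat\alpha)$.
From the definitions,
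\[
\frac{3m}{2N}\le\hat C_{01}\le\frac{2m}N,\qquad \frac m4\le\frac m2\left(1-\frac TN\right)\le\hat F\le m .
\]
The partial derivative of \eqref{eq:f} in $\alpha$ gives
\begin{equation}\label{eq:HTa}
\theta(\theta+1)\ge\hat FM,\qquad\text{with equality if }\alpha>0 .
\end{equation}
If $\alpha>0$, it follows that $\theta^2\le N(N+\theta)/2$ and $w^2\le\hat F/M\le m/N$.
In all cases, therefore, $\alpha\le N$ and $v\le\sqrt{m/N}$.

(i) If $d<1/2$, then $w/(1-d)\le2v+4T/N$.
If $d\ge1/2$, the derivative in $d$ with $\alpha+d$ held fixed vanishes:
\[
\frac{\hat C_{01}}{1-d}-\frac1M=\frac{(T-1)\hat F}{\theta(\theta+1)} .
\]
Since $M\ge2N/3$, we have $\hat C_{01}M\ge m\ge\max\{1,\hat F\}$.
Thus the left-hand side is at least $\hat C_{01}/\{2(1-d)\}$, and
\[
\frac w{1-d}\le\frac{2(T-1)}{\theta+1}\le C\min\left\{1,\frac T{\sqrt{mN}}\right\}.
\]
The last step uses $\theta\ge(T-1)/2$ and $(\theta+1)^2\ge\hat FM\ge mN/6$.
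Now \eqref{eq:up} proves (i).

(ii) By \eqref{eq:HTa}, $\theta\ge(1-o(1))\sqrt{mN/2}$.
As $T\le\sqrt{mN}/2$, eventually $\alpha\ge\theta-T\ge\sqrt{mN}/5$.
Since $v\le\sqrt{m/N}\to0$, we have $M\sim N$, and eventually $v\ge\sqrt{m/N}/10$.
The partial derivative of \eqref{eq:f} in $d$ is nonnegative.
With equality in \eqref{eq:HTa}, this reads $\hat C_{01}/(1-d)\ge T/M$.
Hence $1-d\le3m/T$ eventually, and
\[
\frac w{1-d}\ge\frac{\theta T}{\hat C_{01}M^2}\ge(1-o(1))\frac T{\sqrt{8mN}} .
\]
Now \eqref{eq:low} proves (ii).
\end{proof}

\begin{rem}
The quadratic threshold comes from the substitution $\hat K\ge N$.
Because of it, a single singleton makes the unobserved species receive mass of order $N^{-1/2}$.
At the same time $1-\hat d=O(1/T)$, so by Lemma~\ref{lem:waring} this mass is spread with entropy at least of order $T$.
A different estimate of $K$ may change this threshold.
The results of Section~\ref{sec:oracle} involve no such estimate.
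\end{rem}

\begin{rem}
In \cite{HT}, the minimization is implemented by comparing the critical points of $\hat f$ with two boundary candidates.
On the samples used for \eqref{eq:K2} and for Theorem~\ref{thm:tail}(ii) below, Lemma~\ref{lem:HT}(ii) shows that the minimizer is an interior critical point.
These two lower bounds therefore also hold when $\hat f$ is minimized over the candidates that lie in $\Theta$.
\end{rem}

\section{Consistency for infinite populations}\label{sec:infinite}
In this section, $\bm p$ is fixed, $p_1\ge p_2\ge\cdots>0$, and $N\to\infty$.
Consistency means convergence in probability.
All populations below have finite entropy, so $\HHT$ is consistent if and only if $\HHT-\HML\to0$ in probability.
Since $\E[T]/N\le\sum_k\min\{1/N,p_k\}\to0$, Lemma~\ref{lem:HT}(i) applies with probability tending to one.

\subsection{A sharp tail condition}

\begin{thm}\label{thm:tail}
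\begin{enumerate}
\item[(i)] If $p_k=o(k^{-2}\log k)$, then $\HHT$ is consistent.
\item[(ii)] For every $b>0$, there is a population with $p_k\le bk^{-2}\log k$ for all $k\ge2$ for which $\HHT$ is not consistent.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Splitting $\sum_k\min\{1,Np_k\}$ at $k=\sqrt{N\log N}$ gives $\E[T]=O(\sqrt{N\log N})$.
Thus the first term in Lemma~\ref{lem:HT}(i) tends to zero in probability.
Let $Z=\min\{1,T/\sqrt{mN}\}$ if $m\ge1$, and $Z=0$ otherwise.
It remains to show that $\E[Z]\to0$.

Fix $\delta>0$, and let $\mu_N=\sum_{k>\delta\sqrt N}\Prob(n_k\ge1)$.
If $\mu_N\le\delta\sqrt N$, then $\E[Z]\le\E[T]/\sqrt N\le2\delta$.
Consider the remaining values of $N$.
Uniformly in $k>\delta\sqrt N$, we have $Np_k=o(\log N)$, and hence eventually
\[
\Prob(n_k=1)=Np_k(1-p_k)^{N-1}\ge N^{-1/8}\,\Prob(n_k\ge1).
\]
It follows that $\E[m]\ge\delta N^{3/8}$, while $\Var(m)=o(N^{3/4})$ by \eqref{eq:var}.
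So $m\ge\delta N^{3/8}/2$ with probability tending to one, and $\E[Z]\to0$ along these values of $N$.
Therefore $\limsup\E[Z]\le2\delta$ for every $\delta>0$.

(ii) Fix an integer $Q\ge\max\{4,3/b\}$.
Let $k_0=1$, let $k_1\ge Q$ be a large integer, and put $k_{r+1}=k_r^3$ and $N_r=Qk_r^2$ for $r\ge1$.
Define
\[
p_k=\frac{\log N_r}{N_r}\quad(k_{r-1}<k<k_r),\qquad p_{k_r}=\frac1{N_r}\qquad(r\ge1),
\]
and give the remaining mass to species $1$.
Since $N_r\le k_r^3$, for $k_{r-1}<k\le k_r$ we have
\[
p_k\le\frac{3\log k_r}{Qk_r^2}\le\frac{b\log k}{k^2}.
\]
The $r$-th block thus has mass at most $(\log k_r)/k_r$.
For large $k_1$, we have $p_1>1/2$ and the sequence is nonincreasing.

Take $N=N_r$, and let $r\to\infty$.
The species beyond $k_r$ have total mass $O(k_r^{-3}\log k_r)=o(1/N)$.
Each species $k<k_r$ has $Np_k\ge\log N$, and so $\Prob(n_k\le1)=O(\log N/N)$.
Hence, with probability tending to one, no species beyond $k_r$ is observed and every species $k<k_r$ is observed at least twice.
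Species $k_r$ is a singleton with probability tending to $1/e$.
In that case $m=1$, $T=k_r$ and $mN=QT^2$.
Lemma~\ref{lem:HT}(ii) then gives $\HHT-\HML\ge(1-o(1))/\sqrt{8Q}$.
\end{proof}

\subsection{Regularly varying distributions}
The preceding example has large gaps between consecutive probabilities.
Regular variation excludes such gaps, and much heavier tails are then allowed.
Let $G(k)=\sum_{i>k}p_i$.

\begin{thm}\label{thm:RV}
Suppose that $p_k$ is regularly varying with index $-\beta$, where $\beta\ge1$, and that $H(\bm p)<\infty$.
Then $\HHT$ is consistent if and only if $G(k)(\log k)^2\to0$.
If $G(k)(\log k)^2\to\infty$, then $\HHT\to\infty$ in probability.
\end{thm}

\begin{proof}
We use standard properties of regular variation \cite{BGT} and occupancy estimates of the kind surveyed in \cite{GHP}.
Let $\nu=\nu_N$ be the number of $k$ with $p_k>1/N$.
Since $p_{k+1}/p_k\to1$ and $\log p_k\sim-\beta\log k$, we have $Np_\nu\to1$ and $\log N\sim\beta\log\nu$.
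Moreover, $NG(\nu)\ge N\nu p_{2\nu}\sim2^{-\beta}\nu$. Hence
\[
\frac{NG(\nu)}e\le\sum_{k>\nu}Np_k(1-p_k)^{N-1}\le\E[m]\le\E[T]\le\nu+NG(\nu)\le CNG(\nu),
\]
and $NG(\nu)\to\infty$.
By \eqref{eq:var}, both $m$ and $T$ are within constant factors of $NG(\nu)$ with probability tending to one.
On this event, $T/N\to0$ and $T/\sqrt{mN}\asymp\sqrt{G(\nu)}\to0$.
Also $A/\log N\to1$ in probability, because $\HML$ is consistent.
The two parts of Lemma~\ref{lem:HT} now give, with probability tending to one,
\[
C^{-1}\sqrt{G(\nu)}\,\log\nu\le\HHT-\HML\le C\sqrt{G(\nu)}\,\log\nu .
\]
This proves the sufficiency and the last claim.
Conversely, consistency implies $G(\nu_N)(\log\nu_N)^2\to0$.
Since $G$ is decreasing and $\log\nu_{N+1}\sim\log\nu_N$, it follows that $G(k)(\log k)^2\to0$ along all $k$.
\end{proof}

\begin{rem}
The condition always holds when $\beta>1$.
For the distributions of Baccetti and Visser~\cite{BV} discussed in \cite[Section 5]{HT}, we have $p_k\asymp k^{-1}(\log k)^{-1-u}$ and $G(k)\asymp(\log k)^{-u}$.
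Their entropy is finite for $u>1$, but within this range $\HHT$ is consistent exactly for $u>2$, and it diverges for $1<u<2$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
We have determined what a more accurate minimization of the cross entropy can achieve for the Pitman--Yor entropy estimator.
It lowers the sample size needed for uniform consistency from order $K^2$ to order $K\log K$, and no further.
At that scale, the worst-case error of exact minimization is asymptotic to $a_*K\log K/N$.
Fixed hyperparameters already do better, so reaching the plug-in or minimax threshold within this model requires a different criterion.
We have also found a sharp tail condition for the consistency of the data-driven estimator, and an exact condition under regular variation.

Two questions remain.
First, the constant $a_*$ is identified only for $K/N\to0$ and $\log N\sim\log K$; for larger samples, the discount contributes to \eqref{eq:identity} at the same order, and we do not know the constant.
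Second, our bounds over $\mathcal P_K$ concern the worst case, and they do not contradict the favorable small-sample simulations in \cite{HT}.
It would be useful to describe the classes of populations on which selection by cross entropy improves on the plug-in estimator.

\end{document}
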